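# Correlation- and Rank-dependent Regret Bounds for Online Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent regret bounds for episodic tabular MDPs measure how losses fluctuate between episodes and multiply this fluctuation by the number $SA$ of state-action pairs. We ask what happens when the fluctuation is large but the losses of one episode can be inferred from each other. For known transitions and bandit feedback, we show that the part of a loss that can be inferred from earlier losses, from later losses, or additively from both is multiplied only by the rank $k$ of the transition matrix. This rank lies between the horizon $H$ and $S$.

A single algorithm attains regret $\tilde O(\sqrt{(k\mathbb V+SA\,\mathbb V_{\rm res})T})$, up to lower-order terms, for i.i.d. losses with variance $\mathbb V$ and residual variance $\mathbb V_{\rm res}\le\mathbb V$. For adversarial losses in an unknown $r$-dimensional subspace, it attains $\tilde O(\sqrt{(kH+SA\min\{r,H\})T})$. We prove that both rates are minimax optimal up to logarithmic factors. We also determine the larger price of inference that combines past and future nonlinearly.

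## 1 Introduction

We consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and known transitions. In each of $T$ episodes, the learner fixes a policy and sees only the losses on its trajectory. The minimax regret is $\tilde\Theta(\sqrt{HSAT})$ (Zimin and Neu, 2013).

Li, Tsuchiya and Yamanishi (2026a) refined this rate to $\tilde O(\sqrt{SA\Lambda})$, where $\Lambda$ is the smallest of several first-order, second-order and path-length measures. For i.i.d. losses they obtained $\tilde O(\sqrt{SA\mathbb VT})$, where $\mathbb V$ is an occupancy-weighted variance. Their model allows arbitrary dependence among the losses of one episode. This dependence appears in their results only as a cost: their variance-aware gap-dependent bound is larger by a factor of $H$ when layers may be correlated.

Dependence should also be useful. If an episode corresponds to one patient or one day of traffic, a few hidden factors may move all of its losses together. Every existing measure is then large, although one observed loss says a great deal about the others. This situation has no counterpart in multi-armed bandits, where a round yields one observation. It suggests the following question.

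*What is the regret cost of loss fluctuations that can be inferred from the rest of the same trajectory?*

### Contributions of This Paper

We show that the cost depends on which part of the trajectory the inference uses (Table 1). Later losses are as useful as earlier ones, and both replace $SA$ by the rank $k$ of the transition matrix. The learner does not need to react to any loss during the episode.

**Table 1.** The coefficient of each part of the squared fluctuation in Theorem 4.1. Here $H\le k\le S\le k_{\rm loc}\le SA$.

| Part of the fluctuation | Coefficient |
|---|---|
| Inferred from earlier losses, from later losses, or by a sum of the two | $k=\operatorname{rank}P$ |
| Inferred by an arbitrary function of both | $k_{\rm loc}=\sum_s\operatorname{rank}P(\cdot\mid s,\cdot)$ |
| Not inferred | $SA$ |

Section 3 introduces three measures of what cannot be inferred: a trajectory path-length $V_{\rm tr}$, a low-rank second-order measure $Q_{\rm rank}$, and a residual variance $\mathbb V_{\rm res}$.

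Section 4 obtains the coefficients of Table 1 for any supplied predictor. It uses an estimator that splices the observed trajectory with simulated ones, and a regularizer built from Lewis weights.

Section 5 learns the predictor online and obtains the bounds of Table 2 with one algorithm. The gain in the leading term can be as large as $\sqrt{SA/H}$, which is the whole gap between bandit and full-information feedback. The algorithm also has polylogarithmic regret in the stochastic regime.

Section 6 shows that no coefficient in Table 1 can be improved.

**Table 2.** Leading terms, without logarithmic factors.

| Losses | Earlier bound | This work |
|---|---|---|
| i.i.d. | $\sqrt{SA\mathbb VT}$ (Li et al., 2026a) | $\sqrt{(k\mathbb V+SA\mathbb V_{\rm res})T}$, tight |
| Adversarial | $\sqrt{SA\Lambda}$ (Li et al., 2026a) | $\sqrt{k\Lambda}+\sqrt{SA\min\{\Lambda,V_{\rm tr},Q_{\rm rank}\}}$ |
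| Adversarial, rank $r$ | $\sqrt{HSAT}$ (Zimin and Neu, 2013) | $\sqrt{(kH+SA\min\{r,H\})T}$, tight |

Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

**Notation.** The symbol $\lesssim$ hides absolute constants, $\odot$ is the coordinatewise product, and $D_\Psi$ is the Bregman divergence of $\Psi$. The map $\operatorname{clip}$ projects onto $[0,1]$. We put
$$d=SA,\qquad \lambda=\log(8d),\qquad \iota=12\lambda\log(dT).$$

**Episodic tabular MDPs.** The $S$ states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, followed by a terminal state $s_H$. The known kernel $P$ moves from each layer to the next. We assume $H,T\ge2$ and delete unreachable states.

We write $e=(s,a)$ for a state-action pair. A *trajectory* is a sequence $\tau=(e_0,\dots,e_{H-1})$ that has positive probability under some policy. For $z\in\mathbb R^d$, let $z_\tau=(z(e_0),\dots,z(e_{H-1}))$, and let $z(h)$ be the restriction of $z$ to layer $h$. The occupancy measure $q^\pi(e)$ is the probability that policy $\pi$ visits $e$, and $\Omega$ is the polytope of occupancy measures.

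In episode $t$, the learner picks a Markov policy $\pi_t$ with occupancy measure $q_t$, and the environment picks $\ell_t\in[0,1]^d$. The learner observes a trajectory $\tau_t=(e_{t,h})_h$ and the losses on it. Let $\mathbb I_t(e)$ indicate that $e$ lies on $\tau_t$. The regret is
$$\mathrm{Reg}_T=\max_{q\in\Omega}\mathbb E\sum_{t=1}^T\langle q_t-q,\ell_t\rangle .$$
The expectation $\mathbb E_t$ conditions on all earlier episodes and on $\ell_t$.

**Ranks.** View $P$ as a matrix with a row for each pair and a column for each next state. Let $k=\operatorname{rank}P$. Let $k_{\rm loc}$ be the sum over $s$ of the rank of the $A$ rows belonging to $s$. Since $P$ has $S$ columns and is block diagonal with $H$ nonzero blocks,
$$H\le k\le S\le k_{\rm loc}\le SA.$$
For uniform transitions, $k=H$.

### 2.1 Regimes of Environments

In the *adversarial regime*, $\ell_t$ may depend arbitrarily on earlier episodes. In the *stochastic regime*, the $\ell_t$ are i.i.d. with mean $\mu$ and covariance matrix $\Sigma$, and their coordinates may be dependent.

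In the *corrupted stochastic regime*, i.i.d. losses $\ell'_t$ are altered to $\ell_t$, at a total level $\mathcal C=\mathbb E\sum_{t,h}\|\ell_t(h)-\ell'_t(h)\|_\infty$. Let $\pi^\star$ be a deterministic policy that is optimal for $\mu$ from every state. With the usual value functions, let
$$\Delta_{\min}=\min_{s,\;a\ne\pi^\star(s)}\big(Q^{\pi^\star}(s,a;\mu)-V^{\pi^\star}(s;\mu)\big).$$

### 2.2 Optimistic Follow-the-Regularized-Leader

Let $\Psi$ be convex and differentiable on a convex set $\mathcal K$, and let $0<\beta_1\le\dots\le\beta_{T+1}$. Suppose that $q_t$ minimizes $\langle q,\sum_{i<t}c_i+m_t\rangle+\beta_t\Psi(q)$ over $\mathcal K$. Then every $q'\in\mathcal K$ satisfies
$$\sum_t\langle q_t-q',c_t\rangle\le\beta_{T+1}\big(\Psi(q')-\min_{\mathcal K}\Psi\big)+\sum_t\sup_{q\in\mathcal K}\big\{\langle q_t-q,c_t-m_t\rangle-\beta_tD_\Psi(q,q_t)\big\}.\tag{1}$$
This is the general bound in Appendix C of Li et al. (2026a), applied with regularizers $\beta_t(\Psi-\min\Psi)$ and $m_{T+1}=0$.

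## 3 Complexity Measures within an Episode

### 3.1 Complexity in the Adversarial Regime

The measure of Li et al. (2026a) is $\Lambda=\min\{L^\star,HT-L^\star,Q_\infty,V_1\}$, where
$$L^\star=\min_{q\in\Omega}\mathbb E\sum_t\langle q,\ell_t\rangle,\qquad Q_\infty=\min_{\ell^\star\in[0,1]^d}\mathbb E\sum_{t,h}\|\ell_t(h)-\ell^\star(h)\|_\infty^2,\qquad V_1=\mathbb E\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1 .$$

The *trajectory path-length* compares consecutive steps instead of consecutive episodes:
$$V_{\rm tr}=\min_{\ell^\star\in[0,1]^d}\mathbb E\sum_t\max_\tau\sum_{h=1}^{H-1}\big((\ell_t-\ell^\star)(e_h)-(\ell_t-\ell^\star)(e_{h-1})\big)^2 .$$
It is at most $4Q_\infty$. It vanishes if each $\ell_t$ differs from a fixed loss function by an arbitrary constant.

The *low-rank second-order measure* lets the baseline in $Q_\infty$ move within a subspace:
$$Q_{\rm rank}=\mathbb E\min_{r\ge1}\ \min_{\substack{M\in[0,1]^{T\times d}\\ \operatorname{rank}M\le r}}\Big\{rT+\sum_{t,h}\|\ell_t(h)-M_t(h)\|_\infty^2\Big\},$$
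where $M_t$ is row $t$ of $M$.

### 3.2 Complexity in the Stochastic Regime

Let $\xi=\ell_1-\mu$ and $\sigma^2(\tau)=\mathbb E\|\xi_\tau\|_2^2$. The variance of Li et al. (2026a) is $\mathbb V=\max_\pi\mathbb E_{\tau\sim\pi}\sigma^2(\tau)$. It depends only on the diagonal of $\Sigma$.

We instead regress each coordinate of $\xi_\tau$ on the others. Fix a coefficient budget $B\ge1$. Let $\mathcal W$ be the set of $H\times H$ matrices with zero diagonal whose rows have $\ell_1$-norm at most $B$. Write $W^-$ and $W^+$ for the lower and upper triangular parts of $W$.

Call $W\in\mathcal W$ *admissible for $\tau$* if
$$\mathbb E\|W^-\xi_\tau\|_2^2+\mathbb E\|W^+\xi_\tau\|_2^2\le\sigma^2(\tau).$$
This excludes large past and future terms that cancel each other. The *residual variance* is
$$\mathbb V_{\rm res}=\max_\pi\mathbb E_{\tau\sim\pi}\,\sigma^2_{\rm res}(\tau),\qquad \sigma^2_{\rm res}(\tau)=\min_{W\text{ admissible for }\tau}\mathbb E\|\xi_\tau-W\xi_\tau\|_2^2 .$$

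The choice $W=0$ gives $\mathbb V_{\rm res}\le\mathbb V$, with equality for uncorrelated layers. Least-squares regression on the earlier losses, or on the later ones, is admissible whenever its coefficients fit the budget.

For example, let $\xi(e)=\pm c+\eta(e)$. Here the signs are fixed but unknown, $c$ is a common random factor, and the $\eta(e)$ are centered and uncorrelated with variance at most $\sigma_0^2$. A signed cyclic shift is admissible. It gives $\mathbb V_{\rm res}\le2H\sigma_0^2$, whatever the variance of $c$.

## 4 Global Optimization with Within-Episode Predictions

### 4.1 Algorithm

**Prediction rules.** A *rule* $R$ consists of a vector $m\in[0,1]^d$ and, for each layer $h$, three functions $f_h,g_h,u_h$ with values in $[-B,B]$. Their arguments are a trajectory $\tau$ and its losses $y\in[0,1]^H$. Each may depend on all of $\tau$, but their access to $y$ is restricted:

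- $f_h$ uses only $y_0,\dots,y_{h-1}$;
- $g_h$ uses only $y_{h+1},\dots,y_{H-1}$;
- $u_h$ uses any coordinates except $y_h$.

In episode $t$, we write $f_h(\tau)$ for $f_h(\tau,(\ell_t)_\tau)$, and likewise for $g_h$ and $u_h$. The residual and the observable *cost* of the rule are
$$\delta_h(\tau)=\ell_t(e_h)-m(e_h)-f_h(\tau)-g_h(\tau)-u_h(\tau),$$
$$C_t(R)=\sum_h\Big(k\,f_h(\tau_t)^2+k\,g_h(\tau_t)^2+k_{\rm loc}\,u_h(\tau_t)^2+SA\,\delta_h(\tau_t)^2\Big).\tag{2}$$
Since $|\delta_h|\le4B$, the cost is at most $G:=19B^2Hd$.

**Spliced estimator.** Fix an episode with trajectory $\tau_t=((s_j,a_j))_j$, and a pair $e=(s,a)$ in layer $h$. Consider three parts of $\tau_t$:

- $Z_h^f$, the pairs before layer $h$;
- $Z_h^g$, the pairs after layer $h$;
- $Z_h^u$, everything except the action $a_h$.

For $\circ\in\{f,g,u\}$, let $b^\circ(e)$ be the probability under $\pi_t$ of visiting $e$ given $Z_h^\circ$. By the Markov property,
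$$b^f(e)=P(s\mid e_{t,h-1})\,\pi_t(a\mid s),\qquad b^g(e)\propto q_t(e)P(s_{h+1}\mid e),\qquad b^u(e)\propto\mathbf 1[s=s_h]\,q_t(e)P(s_{h+1}\mid e).\tag{3}$$
Each sums to one over layer $h$. For $h=0$, the factor $P(s\mid e_{t,h-1})$ is replaced by $1$.

If $b^\circ(e)>0$, sample a trajectory $\tau_e^\circ$ from the law of $\tau_t$ conditioned on $Z_h^\circ$ and on visiting $e$. Thus $\tau_e^f$ joins the real prefix to $e$ and a simulated suffix, while $\tau_e^g$ joins a simulated prefix to $e$ and the real suffix. Set
$$x_t(e)=b^f(e)f_h(\tau_e^f)+b^g(e)g_h(\tau_e^g)+b^u(e)u_h(\tau_e^u)+\mathbb I_t(e)\delta_h(\tau_t),\qquad \hat\ell_t(e)=m_t(e)+\frac{x_t(e)}{q_t(e)},\tag{4}$$
where terms with $b^\circ(e)=0$ are omitted. Each function reads losses only on the real part of its argument, so (4) uses only observed losses. The estimator is unbiased for every rule (Lemma B.1).

**Lewis-weight barrier.** The first three terms of (4) are spread over a whole layer. To benefit from this, the regularizer needs curvature proportional to every distribution in (3) at once, with a range that depends only on the ranks.

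Put $p=1-1/\lambda$. For a subspace $\mathcal U\subseteq\mathbb R^d$, fix a matrix $\Phi$ whose columns form a basis of $\mathcal U$, and let $\phi_e$ be its rows. For $q>0$, define
$$F_{\mathcal U}(q)=\max_{\Gamma\succ0}\Big\{\frac12\log\det\Gamma-\frac1p\sum_eq(e)^p\,(\phi_e^\top\Gamma\phi_e)^{p/2}\Big\}.\tag{5}$$

Let $\mathbf 1_s$ indicate the pairs of state $s$, and let $\mathcal U_s$ be its span. Let $\mathcal U_P$ be the column space of $P$, which has dimension $k$. Let $\mathcal U_{\rm loc}$ be spanned by the vectors $\mathbf 1_s\odot P(s'\mid\cdot)$, so that it has dimension $k_{\rm loc}$. With $w_{s_0}=1$ and $w_s=\max_eP(s\mid e)$ for the other states, the regularizer is
$$\Psi=3\lambda\Big(\frac1k\sum_sw_sF_{\mathcal U_s}+\frac1kF_{\mathcal U_P}+\frac1{k_{\rm loc}}F_{\mathcal U_{\rm loc}}+\frac1dF_{\mathbb R^d}\Big).\tag{6}$$

**Algorithm 1.** For $t=1,\dots,T$:

1. Take a rule $R_t$ determined by the earlier episodes, and let $m_t$ be its vector.
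2. Set $\beta_t=(64dG+\iota^{-1}\sum_{i<t}\zeta_i)^{1/2}$. Let $q_t$ minimize $\langle q,\sum_{i<t}\hat\ell_i+m_t\rangle+\beta_t\Psi(q)$ over the positive $q\in\Omega$.
3. Play $\pi_t(a\mid s)\propto q_t(s,a)$, and compute $x_t$ and $\hat\ell_t$ by (4).
4. With $\omega_t=(b^f+b^g)/k+b^u/k_{\rm loc}+1/d$, set
$$\zeta_t=\max\Big\{\langle x_t,v\rangle^2:\ q_t\odot v\in\operatorname{span}(\Omega-\Omega),\ \ \sum_e\omega_t(e)v(e)^2\le1\Big\}.\tag{7}$$

Step 2 is a convex program in $d$ variables, and step 4 is a least-squares problem. As is customary, we treat such problems as solved exactly. At most $3d$ trajectories are simulated per episode.

### 4.2 Regret Upper Bounds

The following theorem is proved in Appendix B.

**Theorem 4.1.** *For any sequence of rules, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim\sqrt{\iota\,\mathbb E\sum_tC_t(R_t)}+\iota B\sqrt H\,SA .$$
*In the corrupted stochastic regime with $\Delta_{\min}>0$, it also satisfies*
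$$\mathrm{Reg}_T\lesssim U+\sqrt{U\mathcal C}+\iota B\sqrt H\,SA,\qquad U=\frac{\iota B^2H^{3/2}SA}{\Delta_{\min}} .$$

**Remark 4.2.** A predictor that is linear in the other losses splits as $f_h+g_h$, even when its coefficients depend on the whole trajectory. It therefore does not need the more expensive term $u_h$.

## 5 Learning the Predictions

### 5.1 Algorithm

**Algorithm 2** runs Algorithm 1 with a weighted average of $H+3$ candidate rules $R_t^j$. Candidate $j$ has weight proportional to $\exp(-\sum_{i<t}C_i(R_i^j)/(2G))$. All candidates have $u=0$.

**Baseline rule.** This rule has $f=g=0$. Its vector is the predictor used by Li et al. (2026a):
$$\bar m_1\equiv\tfrac12,\qquad \bar m_{t+1}(e)=\bar m_t(e)+\tfrac14\mathbb I_t(e)\big(\ell_t(e)-\bar m_t(e)\big).$$

The next two constructions produce forecasts $\hat y_h\in[0,1]$ that use only earlier losses or only later ones. A forecast becomes a rule by taking $m=\bar m_t$ and assigning $\hat y_h-\bar m_t(e_h)$ to $f_h$ or $g_h$, respectively.

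**Neighbor rule.** Let $h'=h-1$ for $h\ge1$, and $h'=1$ for $h=0$. The forecast is
$$\hat y_h=\operatorname{clip}\big(\theta_t(e_h)+y_{h'}-\theta_t(e_{h'})\big).$$
Here $\theta_1\equiv\frac12$ and $\theta_{t+1}=\theta_t-\frac1{16}\nabla\varphi_t(\theta_t)$, with
$$\varphi_t(\theta)=\sum_{h\ge1}\big((\ell_t-\theta)(e_{t,h})-(\ell_t-\theta)(e_{t,h-1})\big)^2 .$$

**Matrix-completion rules.** There is one rule for each $r\in\{1,\dots,H\}$. Let $\mathcal X$ be the set of positive definite matrices with unit diagonal, indexed by the $T$ episodes together with the $d$ pairs. Order the steps $i=(t,h)$ in time, and put $y_i=\ell_t(e_{t,h})$ and $z_i(X)=2\sqrt r\,X(t,e_{t,h})$. The forecast is $\hat y_i=\operatorname{clip}(z_i(X_i))$, where
$$X_i=\operatorname*{argmin}_{X\in\mathcal X}\Big\{\sum_{j<i}(\hat y_j-y_j)z_j(X)-32r\log\det X\Big\}.$$

**Regression rule.** Let $\hat\mu_t(e)$ be the mean of the losses observed at $e$ before episode $t$. Let $\hat\Sigma_t(e,e')$ be the empirical covariance over the earlier episodes that visited both $e$ and $e'$, normalized by their number. Both are zero when there are no data.

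For a trajectory $\tau$, let $\tilde\Sigma_t(\tau)$ be a positive semidefinite matrix closest, in the entrywise maximum norm, to the submatrix of $\hat\Sigma_t$ on $\tau$. Let $W_t(\tau)$ minimize the convex function $\mathcal J(\cdot,\tilde\Sigma_t(\tau))$ over $\mathcal W$, where
$$\mathcal J(W,X)=k\operatorname{tr}\big(W^-X(W^-)^\top+W^+X(W^+)^\top\big)+d\operatorname{tr}\big((I-W)X(I-W)^\top\big).$$
The rule has $m=\hat\mu_t$, $f=W_t(\tau)^-(y-m_\tau)$ and $g=W_t(\tau)^+(y-m_\tau)$. The matrix $W_t(\tau)$ is needed only for the real and the spliced trajectories.

### 5.2 Regret Upper Bounds

The proofs are in Appendix C. The only inputs of Algorithm 2 are $P$, $T$ and $B$.

**Theorem 5.1.** *In the adversarial regime, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\lesssim\sqrt{\iota k\Lambda}+\sqrt{\iota SA\min\{\Lambda,V_{\rm tr},Q_{\rm rank}\}}+\iota B\sqrt H\,SA .$$
*In the corrupted stochastic regime, $\Lambda$ may be replaced by $\mathbb VT+\mathcal C$.*

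The inequalities $\Lambda\le HT$ and $Q_{\rm rank}\le rT$ give the following consequence for low-rank losses.

**Corollary 5.2.** *Let $B=1$ and $T\ge HSA$. If $\ell_1,\dots,\ell_T$ almost surely span at most $r\ge1$ dimensions, then*
$$\mathrm{Reg}_T=\tilde O\Big(\sqrt{(kH+SA\min\{r,H\})T}\Big).$$

**Theorem 5.3.** *In the stochastic regime, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\lesssim\sqrt{\iota\,(k\mathbb V+SA\,\mathbb V_{\rm res})T}+\iota^{3/2}B^2\sqrt H\,S^2A^2 .$$

**Remark 5.4.** Take uniform transitions and the example of Section 3.2, with $\sigma_0=0$, means in $[\frac13,\frac23]$, and $c$ uniform on $\{-\frac14,\frac14\}$. Then $\Lambda$ and $\mathbb VT$ are of order $HT$, so the earlier bounds in Table 2 are of order $\sqrt{HSAT}$. The leading term of Theorem 5.3 is $\tilde O(H\sqrt T)$.

## 6 Regret Lower Bounds

The first theorem matches the leading terms of Theorem 5.3 and Corollary 5.2. The proofs for this section are in Appendix D.

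**Theorem 6.1.** *Let $H\ge4$, $A\ge2$, $2H\le k_0\le S$ and $T\ge SA$. For every learner, each statement below holds for some MDP with at most $S$ states, $\operatorname{rank}P\le k_0$, and i.i.d. losses.*

*(a) Given $0\le v'\le v\le H/4$, the losses satisfy $\mathbb V\le v$ and $\mathbb V_{\rm res}\le v'$, and*
$$\mathrm{Reg}_T\gtrsim\sqrt{(k_0v+SAv')T}.$$

*(b) Given an integer $r\ge2$, the losses lie in a subspace of dimension at most $r$, and*
$$\mathrm{Reg}_T\gtrsim\sqrt{(k_0H+SA\min\{r,H\})T}.$$

The second theorem shows that the coefficient $k_{\rm loc}$ in (2) is necessary. In particular, it cannot be replaced by $k$ or by $S$.

**Theorem 6.2.** *Let $2\le J\le\min\{n,A\}$ and $T\ge nJ$. There are an MDP with $H=4$, $S=\Theta(n)$ and $k_{\rm loc}=\Theta(nJ)$, and a fixed rule with $f=g=0$ and $|u_h|\le1$, that have the following property. For every learner, there are i.i.d. losses on which all residuals of the rule vanish and*
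$$\mathrm{Reg}_T\gtrsim\sqrt{k_{\rm loc}T}.$$

## 7 Conclusion

Dependence within an episode can remove the factor $SA$ from the leading term of the regret. Fluctuations inferred from the past or the future of a trajectory cost the rank of the transition matrix. Those inferred jointly from both cost the sum of its statewise ranks.

Our lower bounds are worst-case over kernels with a given rank, and we do not determine the rate for each individual kernel. Our gap-dependent bound uses $\Delta_{\min}$, so it does not subsume the sums over gaps in Li et al. (2026a). A gap-dependent bound in terms of $\mathbb V_{\rm res}$ remains open, as does the extension to unknown transitions.

## Appendix A. Further Discussion of Related Work

**Data-dependent bounds.** Work subsequent to Li et al. (2026a) treats unknown transitions (Li et al., 2026b), the horizon dependence of policy optimization (Li and Tsuchiya, 2026), and squared path-length in bandits (Zhang, 2026). To our knowledge, none of it gains from dependence within an episode. A shift common to all arms does not make a bandit problem easier (Gerchinovitz and Lattimore, 2016), but it can be removed with a second observation per round (Thune and Seldin, 2018). In our bound with $V_{\rm tr}$, the adjacent layer supplies that observation.

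**Correlated losses.** Covariance-dependent bounds are known for stochastic semi-bandits (Degenne and Perchet, 2016; Zhou et al., 2024). The gap-free bound of Zhou et al. grows with positive correlations and never falls below $\sqrt{T\operatorname{tr}\Sigma}$. In Remark 5.4, that quantity is of order $\sqrt{SAT}$. Verma and Hanawal (2021) reduce variance in stochastic bandits through side observations with known means. Here the side observations are other losses, their means are unknown, and the policy determines which ones are seen.

**Low rank.** Hazan et al. (2016) exploit an unknown loss subspace under full information. Liu et al. (2024) show that low-rank transitions alone do not remove the dependence on $S$ under bandit feedback. Their positive bandit results assume losses that are linear in features from a given class. Corollary 5.2 assumes no knowledge of the subspace.

**Tools.** Estimator (4) builds on doubly robust estimation (Dudík et al., 2011), hindsight probabilities (Harutyunyan et al., 2019), and conditional importance sampling (Rowland et al., 2020).

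The variational problem (5) goes back to Lewis (1978), and Lee and Sidford (2019) built a barrier from Lewis weights for linear programming. In Lemma B.2, the domination property of the weights is classical and the contraction argument is that of Cohen and Peng (2015). We include proofs because we use $p<1$.

The restriction to feasible directions in (7) is an optimized form of the loss shifting of Jin et al. (2021). The matrix-completion rules follow work on online matrix prediction (Hazan et al., 2012; Herbster et al., 2016), with the log-determinant regularizer of Christiano (2014) and Moridomi et al. (2018).

## Appendix B. Regret Analysis of Global Optimization (deferred from Section 4)

### B.1 Auxiliary Lemmas

Let $\kappa(z)=\min\{z^2,|z|\}$. We use two elementary inequalities:
$$\sum_i\alpha_i\kappa(z_i)\ge\kappa\Big(\sqrt{\textstyle\sum_i\alpha_iz_i^2}\Big)\quad\text{if all }\alpha_i\ge1,\qquad\quad \sup_{\rho\ge0}\{a\rho-c\kappa(\rho)\}\le\frac{a^2}{4c}\quad\text{if }0\le a\le c.\tag{8}$$
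For the first, let $\rho$ denote the square root. Then $|z_i|\le\rho$, so $\kappa(z_i)\ge z_i^2/\max\{1,\rho\}$. For the second, the expression is nonpositive when $\rho\ge1$ and is a quadratic otherwise.

**Lemma B.1.** *For every $t$ and $e$, we have $\mathbb E_t\hat\ell_t(e)=\ell_t(e)$ and $\mathbb E_t|x_t(e)|\le7Bq_t(e)$. Moreover, $\zeta_t\le G$ and $\mathbb E_t\zeta_t\le\mathbb E_tC_t(R_t)$.*

*Proof.* Let $e$ lie in layer $h$, and let $\varphi$ be any function of a trajectory that is fixed under $\mathbb E_t$. By construction,
$$\mathbb E_t[b^\circ(e)\varphi(\tau_e^\circ)\mid Z_h^\circ]=\Pr{}_t(e_{t,h}=e\mid Z_h^\circ)\;\mathbb E_t[\varphi(\tau_t)\mid Z_h^\circ,\,e_{t,h}=e].$$
Taking expectations gives
$$\mathbb E_t[b^\circ(e)\varphi(\tau_e^\circ)]=\mathbb E_t[\mathbb I_t(e)\varphi(\tau_t)].\tag{9}$$
The rule and $\ell_t$ are fixed under $\mathbb E_t$, so (9) applies to $f_h$, $g_h$ and $u_h$. Hence
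$$\mathbb E_tx_t(e)=\mathbb E_t\big[\mathbb I_t(e)(f_h+g_h+u_h+\delta_h)(\tau_t)\big]=q_t(e)\big(\ell_t(e)-m_t(e)\big).$$
Applying (9) to absolute values gives $\mathbb E_t|x_t(e)|\le(3B+4B)q_t(e)$.

By Cauchy–Schwarz, $\zeta_t\le\sum_ex_t(e)^2/\omega_t(e)$. A second application, with the four summands of $\omega_t(e)$ as weights, gives
$$\frac{x_t(e)^2}{\omega_t(e)}\le k\,b^f(e)f_h(\tau_e^f)^2+k\,b^g(e)g_h(\tau_e^g)^2+k_{\rm loc}\,b^u(e)u_h(\tau_e^u)^2+d\,\mathbb I_t(e)\delta_h(\tau_t)^2 .$$
Each of $b^f,b^g,b^u,\mathbb I_t$ sums to one over a layer, so the sum over $e$ is at most $G$. By (9), its expectation is $\mathbb E_tC_t(R_t)$. ∎

**Lemma B.2.** *The function $F=F_{\mathcal U}$ is convex and differentiable on $\mathbb R^d_{>0}$, and has the following properties.*

*(i) If $q'\ge q/\alpha$ with $\alpha\ge1$, then $F(q')\le F(q)+\dim(\mathcal U)\log\alpha$.*

*(ii) For each $q>0$, there are weights $\gamma_e\ge0$ such that*
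$$D_F\big(q\odot(1+v),q\big)\ge\frac1{8\lambda}\sum_e\gamma_e\,\kappa(v(e))\qquad\text{for all }v>-1,$$
$$3\gamma_e\ge\frac{q(e)c(e)}{\langle q,c\rangle}\qquad\text{for all }e\text{ and all nonzero }c\in\mathcal U\text{ with }c\ge0 .$$

*Proof.* For fixed $\Gamma$, the objective in (5) is convex and nonincreasing in $q$. So is $F$. Replacing $(q,\Gamma)$ by $(q/\alpha,\alpha^2\Gamma)$ adds $\dim(\mathcal U)\log\alpha$ to the objective, which proves (i).

*The maximizer.* The rows $\phi_e$ span $\mathbb R^{\dim\mathcal U}$, so the sum in (5) is at least a positive multiple of $\|\Gamma\|^{p/2}$. The objective therefore tends to $-\infty$ as $\Gamma$ becomes unbounded or singular, locally uniformly in $q$. Hence a maximizer exists.

Put $a_e=q(e)\phi_e$ and $\gamma_e=(a_e^\top\Gamma a_e)^{p/2}$. Coordinates with $\phi_e=0$ have $\gamma_e=c(e)=0$, and we omit them below. Stationarity in $\Gamma$ reads
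$$\Gamma^{-1}=\sum_e\gamma_e^{1-2/p}a_ea_e^\top .\tag{10}$$
Take two solutions, and let $\alpha\ge1$ be the largest ratio between corresponding weights, in either direction. By (10), each matrix is at most $\alpha^{2/p-1}$ times the other in the semidefinite order. The weights are then within a factor $\alpha^{1-p/2}$, which forces $\alpha=1$. So the maximizer is unique. The same contraction shows that iterating (10) computes it.

By Danskin's theorem, $F$ is differentiable, with $q(e)\,\partial_eF(q)=-\gamma_e$.

*Curvature.* Inserting the maximizer for $q$ into (5) at the point $q\odot(1+v)$ gives
$$D_F\big(q\odot(1+v),q\big)\ge\sum_e\gamma_e\,\psi(v(e)),\qquad\psi(z)=z-\frac{(1+z)^p-1}p .$$
We have $\psi(0)=\psi'(0)=0$, and $\psi''(z)=(1-p)(1+z)^{p-2}\ge1/(4\lambda)$ on $(-1,1]$. For $z\ge1$, convexity gives $\psi(z)\ge z\psi(1)$. Thus $\psi\ge\kappa/(8\lambda)$.

*Domination.* Scale $c=\Phi\theta$ so that $b_e:=q(e)c(e)=a_e^\top\theta$ is a probability vector. Let $\rho=\max_eb_e\gamma_e^{-1/p}>0$. Cauchy–Schwarz gives $b_e^2\le\gamma_e^{2/p}\,\theta^\top\Gamma^{-1}\theta$. Together with (10), this yields
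$$\rho^2\le\theta^\top\Gamma^{-1}\theta=\sum_eb_e^p\big(b_e\gamma_e^{-1/p}\big)^{2-p}\le\rho^{2-p}\sum_eb_e^p .$$
Therefore $\rho^p\le\sum_eb_e^p\le d^{1-p}\le3$, and so $b_e\le b_e^p\le3\gamma_e$. ∎

By Hadamard's inequality, $F_{\mathbb R^d}(q)$ equals $-\sum_e\log q(e)$ up to an additive constant. The other terms of (6) are nonincreasing, hence bounded below on $\Omega$. It follows that $q_t$ exists, is unique, and is positive.

**Lemma B.3.** *If $q'\ge q/(dT)>0$, then $\Psi(q')-\Psi(q)\le\iota$. For every outcome of episode $t$ and every $v>-1$,*
$$D_\Psi\big(q_t\odot(1+v),q_t\big)\ge\frac18\sum_e\omega_t(e)\,\kappa(v(e)).$$

*Proof.* We first show that $\sum_sw_s\le k$, using a barycentric spanner (Awerbuch and Kleinberg, 2008). In a block of $P$ of rank $n$, choose $n$ rows $e^1,\dots,e^n$ that span the largest volume. By Cramer's rule, every row of the block is a combination of these with coefficients in $[-1,1]$. Thus $w_s\le\sum_iP(s\mid e^i)$ for the states $s$ of the next layer, and these weights sum to at most $n$. The last block has rank one, which accounts for $w_{s_0}$.

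Lemma B.2(i) now bounds $\Psi(q')-\Psi(q)$ by $3\lambda\cdot4\log(dT)=\iota$.

For the second claim, fix $e=(s,a)$ in layer $h$. By (3), the ratio $q_t(e)c(e)/\langle q_t,c\rangle$ equals:

- $\pi_t(a\mid s)$, for $c=\mathbf 1_s\in\mathcal U_s$;
- $b^g(e)$, for $c=P(s_{h+1}\mid\cdot)\in\mathcal U_P$;
- $b^u(e)$, for $c=\mathbf 1_{s_h}\odot P(s_{h+1}\mid\cdot)\in\mathcal U_{\rm loc}$;
- $1$, for the indicator $c=\mathbf 1_e\in\mathbb R^d$.

Also $w_s\pi_t(a\mid s)\ge b^f(e)$. Adding the inequalities of Lemma B.2(ii) with the coefficients in (6) proves the claim. ∎

### B.2 Common Regret Analysis

**Lemma B.4.** *Algorithm 1 satisfies $\mathrm{Reg}_T\le5\sqrt{\iota\,\mathbb E\sum_t\zeta_t}+8\iota\sqrt{dG}+H$.*

*Proof.* Fix a comparator $q^\circ\in\Omega$. For each pair $e$, choose an element of $\Omega$ that maximizes $q(e)$, and let $\bar q$ be the average of these $d$ elements. Put $q'=(1-1/T)q^\circ+\bar q/T$.

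Replacing $q^\circ$ by $q'$ changes the regret by at most $H$. Also $q'\ge q/(dT)$ for every $q\in\Omega$, so $\Psi(q')-\min_\Omega\Psi\le\iota$ by Lemma B.3.

We apply (1) with $c_t=\hat\ell_t$. Write a positive $q\in\Omega$ as $q_t\odot(1+v)$, and let $\rho^2=d\sum_e\omega_t(e)v(e)^2$. By (7),
$$\langle q_t-q,\hat\ell_t-m_t\rangle=-\langle x_t,v\rangle\le\rho\sqrt{\zeta_t/d}.$$
Since $d\,\omega_t\ge1$, Lemma B.3 and (8) give $\beta_tD_\Psi(q,q_t)\ge\frac{\beta_t}{8d}\kappa(\rho)$. We have $\beta_t\ge8\sqrt{dG}\ge8\sqrt{d\zeta_t}$, so the second inequality in (8) applies. It bounds the $t$-th supremum in (1) by $2\zeta_t/\beta_t$.

Because $\zeta_t\le G$, we have $\beta_t^2\ge\iota^{-1}\sum_{i\le t}\zeta_i$. Consequently,
$$\sum_t\frac{2\zeta_t}{\beta_t}\le4\sqrt{\iota\sum_t\zeta_t},\qquad \iota\beta_{T+1}\le8\iota\sqrt{dG}+\sqrt{\iota\sum_t\zeta_t}.$$
Take expectations, and use the unbiasedness of $\hat\ell_t$ and Jensen's inequality. ∎

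### B.3 Proof of Theorem 4.1

The first bound follows from Lemmas B.1 and B.4, since $\sqrt{dG}=\sqrt{19}\,B\sqrt H\,d$.

For the second, let $\chi_t=\sum_s\sum_{a\ne\pi^\star(s)}q_t(s,a)$. Define
$$\alpha_e(s,a)=Q^{\pi^\star}(s,a;\mathbf 1_e)-V^{\pi^\star}(s;\mathbf 1_e).$$
This vanishes for $a=\pi^\star(s)$, and $\sum_e|\alpha_e(s,a)|\le2H$. The numbers $\nu_t(e)=\langle q_t,|\alpha_e|\rangle$ therefore satisfy $\sum_e\nu_t(e)\le2H\chi_t$.

The performance-difference identity gives $q(e)-q^{\pi^\star}(e)=\langle q,\alpha_e\rangle$ for all $q\in\Omega$. By linearity, $z(e)=\langle z,\alpha_e\rangle$ for all $z\in\operatorname{span}(\Omega-\Omega)$.

Any $v$ that is feasible in (7) has $\|v\|_\infty\le\sqrt d$. Taking $z=q_t\odot v$ yields $q_t(e)|v(e)|\le\sqrt d\,\nu_t(e)$. Hence
$$\zeta_t\le\sqrt G\sqrt{\zeta_t}\le\sqrt{dG}\sum_e\frac{|x_t(e)|}{q_t(e)}\,\nu_t(e).$$
By Lemma B.1, $\mathbb E_t\zeta_t\le14BH\sqrt{dG}\,\chi_t\lesssim B^2H^{3/2}d\,\chi_t$.

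We finish with the self-bounding argument (Zimmert and Seldin, 2021). Since $\ell'_t$ is independent of $q_t$,
$$\mathrm{Reg}_T\ge\mathbb E\sum_t\langle q_t-q^{\pi^\star},\mu\rangle-2\mathcal C\ge\Delta_{\min}\,\mathbb E\sum_t\chi_t-2\mathcal C .$$
Lemma B.4 thus gives $\mathrm{Reg}_T\lesssim\sqrt{U(\mathrm{Reg}_T+2\mathcal C)}+\iota B\sqrt H\,d$. Solving for $\mathrm{Reg}_T$ completes the proof. ∎

## Appendix C. Analysis of the Prediction Rules (deferred from Section 5)

### C.1 Auxiliary Lemmas

**Lemma C.1.** *With $N$ candidates, $\sum_tC_t(R_t)\le\min_j\sum_tC_t(R_t^j)+2G\log N$.*

*Proof.* This is the standard argument for exp-concave losses. Rules form a convex set. By (2), $C_t(R)=\|z\|_2^2\le G$ for a vector $z$ that is affine in $R$. The function $\exp(-\|z\|_2^2/(2G))$ is concave on $\{\|z\|_2^2\le G\}$.

By Jensen's inequality, the total weight of the candidates is multiplied in episode $t$ by at most $\exp(-C_t(R_t)/(2G))$. The total starts at $N$ and ends no lower than the weight of any one candidate. Taking logarithms proves the claim. ∎

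Let $E_0=\sum_{t,h}(\ell_t(e_{t,h})-\bar m_t(e_{t,h}))^2$. The baseline rule has total cost $dE_0$.

**Lemma C.2** (Li et al., 2026a, Appendix F.2). *For any learner,*
$$\mathbb EE_0\lesssim\min\{L^\star+\mathrm{Reg}_T,\ HT-L^\star-\mathrm{Reg}_T,\ Q_\infty,\ V_1\}+d.$$
*In the corrupted stochastic regime, also $\mathbb EE_0\lesssim\mathbb VT+\mathcal C+d$.*

For a forecast, let $E=\sum_{t,h}(\ell_t(e_{t,h})-\hat y_{t,h})^2$ be its total error. Since $(\hat y-\bar m)^2\le2(y-\bar m)^2+2(y-\hat y)^2$ and $k\le d$, the total cost of its rule is at most
$$2kE_0+3dE.\tag{11}$$

**Lemma C.3.** *The neighbor forecast satisfies $\mathbb EE\le4V_{\rm tr}+8d$.*

*Proof.* The difference operator on a path has norm at most $2$, so $\|\nabla\varphi_t\|_2^2\le16\varphi_t$. For any $\ell^\star\in[0,1]^d$, the gradient descent bound with step $1/16$ gives
$$\sum_t\big(\varphi_t(\theta_t)-\varphi_t(\ell^\star)\big)\le8\|\theta_1-\ell^\star\|_2^2+\frac1{32}\sum_t\|\nabla\varphi_t(\theta_t)\|_2^2\le2d+\frac12\sum_t\varphi_t(\theta_t).$$
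Clipping does not increase the error, and the first difference is used twice. Hence $E\le2\sum_t\varphi_t(\theta_t)\le4\sum_t\varphi_t(\ell^\star)+8d$. Take $\ell^\star$ to be the minimizer in $V_{\rm tr}$. ∎

**Lemma C.4.** *For every outcome and every $M\in[0,1]^{T\times d}$ of rank at most $r$, the matrix-completion forecast with parameter $r$ satisfies*
$$E\le2\sum_{t,h}\big(\ell_t(e_{t,h})-M_t(e_{t,h})\big)^2+90\,r(T+d).$$

*Proof.* A matrix of rank at most $r$ with entries in $[-1,1]$ can be written as $M_t(e)=\sqrt r\langle\alpha_t,\alpha_e\rangle$, with all vectors of norm at most one. This is a consequence of John's theorem (Linial et al., 2007).

Let $X^\circ$ be half the Gram matrix of these $T+d$ vectors, with its diagonal then raised to one. We have $X^\circ\in\mathcal X$ and $X^\circ\succeq I/2$, so $-\log\det X^\circ\le(T+d)\log2$. Moreover, $z_i(X^\circ)=M_i:=M_t(e_{t,h})$. By Hadamard's inequality, $-\log\det\ge0$ on $\mathcal X$.

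Put $\delta_i=\hat y_i-y_i$. We apply (1) to the linear losses $\delta_iz_i$, with regularizer $-\log\det$, $\beta=32r$, and zero predictions. Write $X=X_i^{1/2}(I+Y)X_i^{1/2}$, and let $\nu_j$ be the eigenvalues of $Y$. The argument used for $\psi$ in Lemma B.2 shows that $z-\log(1+z)\ge\kappa(z)/8$. By (8), the Bregman divergence satisfies
$$\sum_j\big(\nu_j-\log(1+\nu_j)\big)\ge\tfrac18\kappa(\|Y\|_F).$$

The columns of $X_i^{1/2}$ are unit vectors, so $|z_i(X)-z_i(X_i)|\le2\sqrt r\|Y\|_F$. Using (8) with $a=2\sqrt r|\delta_i|$ and $c=4r$, the $i$-th supremum in (1) is at most $\delta_i^2/4$. Thus
$$\sum_i\delta_i\big(z_i(X_i)-M_i\big)\le32r(T+d)\log2+E/4 .$$

Since $y_i\in[0,1]$, we have $\delta_i(z_i(X_i)-\hat y_i)\ge0$. Each summand on the left is therefore at least
$$\delta_i(\hat y_i-M_i)\ge\tfrac12\delta_i^2-\tfrac12(y_i-M_i)^2 .$$
Rearrange, and use $128\log2<90$. ∎

**Lemma C.5.** *In the stochastic regime, the expected total cost of the regression rule is at most a constant times $(k\mathbb V+d\,\mathbb V_{\rm res})T+\iota^2B^4Hd^4$.*

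*Proof.* Write $\tau=\tau_t$, and let $\Sigma_\tau$ be the submatrix of $\Sigma$ on $\tau$. The cost in episode $t$ is $\mathcal J(W_t(\tau),zz^\top)$, where $z=(\ell_t-\hat\mu_t)_\tau$.

The policy is fixed before the episode, so $\ell_t$ is independent of the history and $\tau$ together. Conditioned on both, the expected cost is therefore $\mathcal J(W_t(\tau),\Sigma_\tau+\bar z\bar z^\top)$, where $\bar z=(\mu-\hat\mu_t)_\tau$.

Let $\eta_t\le1$ be the largest entrywise error of $\hat\mu_t$ and $\hat\Sigma_t$ on $\tau$. Then $\|\tilde\Sigma_t(\tau)-\Sigma_\tau\|_{\max}\le2\eta_t$ and $\|\bar z\bar z^\top\|_{\max}\le\eta_t$. For $W\in\mathcal W$, the map $\mathcal J(W,\cdot)$ is linear and
$$|\mathcal J(W,X)|\le H\big(kB^2+d(1+B)^2\big)\|X\|_{\max}\le G\|X\|_{\max}.$$
Let $W$ attain $\sigma^2_{\rm res}(\tau)$. By the optimality of $W_t(\tau)$ and the admissibility of $W$,
$$\mathcal J\big(W_t(\tau),\Sigma_\tau+\bar z\bar z^\top\big)\le\mathcal J(W,\Sigma_\tau)+5G\eta_t\le k\,\sigma^2(\tau)+d\,\sigma^2_{\rm res}(\tau)+5G\eta_t .\tag{12}$$

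It remains to bound $\eta_t$. Let $n_t(e,e')$ count the earlier episodes that visited both $e$ and $e'$, where $e=e'$ is allowed. Put $n_t=\max\{1,\min_{e,e'\in\tau_t}n_t(e,e')\}$.

By the independence noted above, the loss functions of the successive episodes that visit both $e$ and $e'$ are i.i.d. The variables $\xi(e)$ and $\xi(e)\xi(e')$ lie in $[-1,1]$ and have variance at most $\Sigma(e,e)$. The empirical covariance is the sample mean of $\xi(e)\xi(e')$ minus the product of the sample means of $\xi(e)$ and $\xi(e')$.

Apply Bernstein's inequality with a union bound over $e$, $e'$ and sample sizes up to $T$. With probability at least $1-1/T$, for all $t$,
$$\eta_t\lesssim\sqrt{\frac{\iota\,\sigma^2(\tau_t)}{n_t}}+\frac\iota{n_t},\qquad\text{and hence}\qquad G\eta_t\lesssim H\sigma^2(\tau_t)+\frac{\iota G^2}{Hn_t}.$$
The failure event contributes at most $G$ to $\mathbb E\sum_tG\eta_t$. Furthermore,
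$$\sum_t\frac1{n_t}\le\sum_{e,e'}\sum_t\frac{\mathbb I_t(e)\mathbb I_t(e')}{\max\{1,n_t(e,e')\}}\le d^2(2+\log T).$$
Now sum (12) over $t$. The claim follows from $H\le k$, $\mathbb E\sigma^2(\tau_t)\le\mathbb V$ and $\mathbb E\sigma^2_{\rm res}(\tau_t)\le\mathbb V_{\rm res}$. ∎

### C.2 Proof of Theorem 5.1

Every forecast has $E\le HT$, which covers the ranks $r>H$ in the definition of $Q_{\rm rank}$. By Lemma C.4, the smallest error among the matrix-completion forecasts therefore has expectation $O(Q_{\rm rank}+Hd)$.

Lemma C.1 holds for every outcome. Combining it with (11) and Lemma C.3 gives
$$\mathbb E\sum_tC_t(R_t)\lesssim k\,\mathbb EE_0+d\min\{\mathbb EE_0,V_{\rm tr},Q_{\rm rank}\}+B^2Hd^2 .$$
We may assume $\mathrm{Reg}_T\ge0$. Lemma C.2 then gives $\mathbb EE_0\lesssim\Lambda+\mathrm{Reg}_T+d$. By Theorem 4.1,
$$\mathrm{Reg}_T\lesssim\sqrt{\iota k\Lambda}+\sqrt{\iota d\min\{\Lambda,V_{\rm tr},Q_{\rm rank}\}}+\sqrt{\iota d\,\mathrm{Reg}_T}+\iota B\sqrt H\,d .$$
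The third term is absorbed by the AM–GM inequality. For the corrupted stochastic regime, use the second bound of Lemma C.2 instead. ∎

### C.3 Proof of Theorem 5.3

By Lemma C.1, the total cost of the averaged rule exceeds that of the regression rule by at most $2G\log(H+3)$. Insert Lemma C.5 into the first bound of Theorem 4.1. ∎

## Appendix D. Proofs of Regret Lower Bounds (deferred from Section 6)

### D.1 A General Lower Bound

All three constructions have the following form. There are $Ln$ *decision states*, each visited with probability $1/n$ under every policy. At each of them, the actions are divided into $J\ge2$ classes, one of which is *good*.

Every visit produces an independent bit. Its mean is $\frac12-\varepsilon$ if the good class is chosen, and $\frac12$ otherwise. The learner's observations can be generated from the trajectory, these bits, and independent randomness, without knowing which classes are good. A *mistake* is a visit at which the chosen class is not good.

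The next lemma is the standard change-of-measure argument, as in Appendix G of Li et al. (2026a).

**Lemma D.1.** *Let $T\ge nJ$ and $\varepsilon=\frac18\sqrt{nJ/T}$. For every learner, some choice of good classes causes at least $LT/4$ mistakes in expectation.*

*Proof.* Fix a decision state $s$ and the good classes at all other states. Let $\mathbb P_j$ be the law of the interaction when class $j$ is good at $s$. Let $\mathbb P_0$ be the law when all bits at $s$ are fair.

Put $N_j=\frac1n\sum_t\pi_t(\text{class }j\mid s)$. Then $\sum_jN_j=T/n$, and the expectation of $N_j$ is the expected number of times class $j$ is chosen at $s$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0N_j\le4\varepsilon^2\,\mathbb E_0N_j .$$
By the inequalities of Pinsker and Jensen,
$$\frac1J\sum_j\mathbb E_jN_j\le\frac Tn\Big(\frac1J+\varepsilon\sqrt{\frac{2T}{nJ}}\Big)\le\frac{3T}{4n}.$$
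With uniformly random good classes, each of the $Ln$ decision states thus causes at least $T/(4n)$ mistakes in expectation. ∎

### D.2 Proof of Theorem 6.1

Fix an amplitude $\alpha\in(0,1]$. Losses that are not specified below are zero.

**Independent layers.** Let $1\le L\le H-1$ and $n=\lfloor S/(2L)\rfloor\ge S/(4L)$. Each of the layers $1,\dots,L$ has $n$ decision states, with $J=A$. Every other layer has one state. Transitions are uniform, so there are at most $S$ states and $\operatorname{rank}P=H\le k_0$.

In every episode, draw independent bits $Z_h\sim\mathrm{Ber}(\frac12-\varepsilon)$ and $Z'_h\sim\mathrm{Ber}(\frac12)$ for $1\le h\le L$. Good pairs in layer $h$ have loss $\alpha Z_h$, and the other pairs have loss $\alpha Z'_h$.

These losses span at most $2L$ dimensions, and $\mathbb V_{\rm res}\le\mathbb V\le\alpha^2H/4$. A mistake costs $\alpha\varepsilon$, so Lemma D.1 gives
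$$\mathrm{Reg}_T\ge\frac{\alpha L}{32}\sqrt{nAT}\ge\frac\alpha{64}\sqrt{LSAT}.\tag{13}$$

**Parallel chains.** Let $n=\lfloor k_0/(2H)\rfloor\ge k_0/(4H)$. The initial state leads uniformly to $n$ decision states in layer $1$, so that $L=1$, and we take $J=2$. Each class at each decision state leads to its own deterministic chain through layers $2,\dots,H-1$. There are $1+n+2n(H-2)\le k_0$ states, and hence $\operatorname{rank}P\le k_0$.

In every episode, draw independent bits $Z\sim\mathrm{Ber}(\frac12-\varepsilon)$ and $Z'\sim\mathrm{Ber}(\frac12)$. All pairs on good chains have loss $\alpha Z$, and all pairs on the other chains have loss $\alpha Z'$.

These losses span two dimensions, and $\mathbb V\le\alpha^2H/4$. On any trajectory, the first two coordinates of $\xi_\tau$ vanish and the remaining $H-2\ge2$ are equal. The matrix that cyclically shifts these remaining coordinates is admissible and has zero residual, so $\mathbb V_{\rm res}=0$. A mistake costs $\alpha\varepsilon(H-2)$, which gives
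$$\mathrm{Reg}_T\ge\frac{\alpha(H-2)}{32}\sqrt{2nT}\gtrsim\alpha\sqrt{k_0HT}.\tag{14}$$

For (a), use (13) with $L=H-1$ and $\alpha^2=4v'/H$, or (14) with $\alpha^2=4v/H$, whichever bound is larger. The case $v=0$ is trivial.

For (b), set $\alpha=1$. Use the larger of (14) and (13), with $L=\min\{\lfloor r/2\rfloor,H-1\}\ge\min\{r,H\}/3$. ∎

### D.3 Proof of Theorem 6.2

The initial state leads uniformly to one of $n$ states $s_{1,i}$. From $s_{1,i}$, every action leads to the decision state $s_{2,i}$. There, the actions of class $j\in\{1,\dots,J\}$ lead to $s_{3,j}$. This MDP has $S=1+2n+J$ and $k_{\rm loc}=1+n+nJ+J$.

Let $j(i)$ be the good class at $s_{2,i}$. In every episode, draw independent fair bits $Y_1,\dots,Y_J$ and independent bits $Z_i\sim\mathrm{Ber}(\frac12-\varepsilon)$. Put $X_i=Y_{j(i)}\oplus Z_i$, where $\oplus$ is addition modulo two. The losses are:

- $0$ at $s_0$;
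- $X_i$ at $s_{1,i}$;
- $X_i\oplus Y_j$ for class $j$ at $s_{2,i}$;
- $Y_j$ at $s_{3,j}$.

On every trajectory, each of the last three losses is the sum modulo two of the other two. Take $m=0$, $f=g=0$ and $u_0=0$, and let $u_h$ be this sum for $h=1,2,3$. The rule does not depend on the good classes, and all of its residuals vanish.

If $j=j(i)$, the middle loss equals $Z_i$, and otherwise it is a fair bit. In both cases it is independent of the fair bit $Y_j$, and the two together determine $X_i$. Lemma D.1 therefore applies with $L=1$.

Since $X_i$ and $Y_j$ always have mean $\frac12$, a mistake costs $\varepsilon$. Hence
$$\mathrm{Reg}_T\ge\frac1{32}\sqrt{nJT}\gtrsim\sqrt{k_{\rm loc}T}.\qquad∎$$
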